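# Control-Theoretic Limits of Online Adaptation: Stable Learning Requires a Linear Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks (DNNs) deployed in dynamical systems are often adapted online in the last layer only. Adaptive control then supplies two guarantees: the true weights are uniformly stable, and the prediction error converges to zero. We prove a converse. Under mild rank conditions, an analytic model admits a law with both guarantees near its pretrained weights if and only if a change of parameters turns it into a linear regression. The law may be discontinuous and time-varying, with unlimited memory. We then determine the cost of adapting hidden layers. For domain shifts of radius $R$, the smallest worst-case ultimate error of a law with bounded overshoot is zero when only the last layer is adapted. Once even one hidden parameter is also uncertain and adapted, this error is $\Theta(R^2)$ for generic tanh networks. It is $\Theta(R)$ for generic ReLU networks in which an adapted switching surface crosses another, which is the order obtained by not adapting at all. The lower bounds use exact labels and finitely many distinct inputs.

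## 1 Introduction

DNNs used for prediction and control are usually trained offline and then deployed on a system that differs from the training system. Online adaptation should remove the resulting error without destroying what has been learned. Elkins and Fahimi [1] pursue this goal by freezing the hidden layers and driving the last layer with the super-twisting algorithm. They aim both to improve the learned model and to stabilize it, and they assume that the frozen features remain an adequate basis after the shift.

When that assumption fails, one would like to adapt the hidden layers too. For the last layer, a Lyapunov argument shows that weights close to the true weights stay close, and that the prediction error vanishes on every bounded input stream [7]. No excitation is needed. Analyses of hidden-layer adaptation instead leave a residual error or assume sufficiently rich data. This raises a basic question: for which models does *any* law give both guarantees?

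In this work, we show that the analytic models with this property are exactly the linear regressions, up to a change of parameters (Theorem 5.3). In any other model, correctly labeled data can single out wrong weights as an isolated exact fit, and this fit can be moved continuously away from the truth. A law that learns must follow it, and a stable law cannot. For tanh and ReLU networks of any depth, we find the exact order of the resulting error (Theorem 6.2).

## 2 Motivating Example

Write $s^+=\max(s,0)$, and consider a network with input $(\alpha,\beta)$ in which the last layer and one hidden bias are adapted:

$$f=b+w_1(\alpha+\eta)^+ +w_2\beta^+,\qquad \theta=(b,w_1,w_2,\eta).$$

Let the true weights be $\theta^*=(0,1,1,0)$, and put $\theta(t)=(t,1,1-t,2t)$ for $0<t<1/2$. On the inputs

$$(-1,1),\quad(1,3),\quad(2,3),\quad(-t,2),$$

both $\theta^*$ and $\theta(t)$ give the outputs $1,4,5,2$. The gradients $\xi_i=\nabla_\theta f$ at $\theta(t)$ are

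$$(1,0,1,0),\quad(1,1+2t,3,1),\quad(1,2+2t,3,1),\quad(1,t,2,1).$$

They are linearly independent, so $\theta(t)$ is an isolated exact fit of four correct samples.

Run gradient descent on half the squared error, cycling through these samples with step size $0<\gamma<1/10$. One cycle has Jacobian $\prod_i(I-\gamma\xi_i\xi_i^T)$ at $\theta(t)$, and this matrix has norm less than one. Thus $\theta(t)$ is locally attracting, uniformly on compact ranges of $t$. By raising $t$ in small steps, we lead the weights from arbitrarily near $\theta^*$ to $\theta(1/4)$, although every label is correct.

This cannot happen with the last layer alone, because the exact fits then form an affine set. We will show that, with the hidden bias included, replacing gradient descent by another law does not help.

## 3 Related Work

Last-layer adaptation of pretrained networks is used in [1, 2, 3]. Hidden-layer laws go back to work such as [4] and were extended to arbitrary depth in [5]. Recent analyses expand the network to first order in its weights and bound a quadratic remainder, sometimes using stored data [6]. The experiments in [14] found hidden-layer adaptation markedly more brittle than adaptation of linear weights.

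Nonlinear parameterization is a long-standing problem in adaptive control [8]. Positive results use convexity with an additional control term [9], monotonicity conditions of generalized linear type [10, 11], or monotonicity together with excitation [12]. Tyukin and van Leeuwen [13] argue that Lyapunov-stable designs must either dominate the nonlinearity or restrict the parameterization. Theirs is the closest earlier claim to ours. We know of no earlier characterization of the admissible models.

Our staged construction resembles the bursting scenario of Tsakalis [15], which relies on perturbations and insufficient excitation. Here no perturbation is present. The geometric tools are classical: the geometry of paths [16], Weyl's flatness theorem [17, 18], and an argument in the style of Cartan's axiom of planes. Our contributions are:

1) A necessary and sufficient condition for stable, convergent adaptation of an analytic model.

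2) Matching upper and lower bounds, in the size of the shift, on the error of stable hidden-layer adaptation.

3) A lower-bound method that assumes nothing about the form of the adaptation law.

## 4 Background

We first define the models and the two guarantees. We then state two classical theorems used in the proofs.

### 4.1 DNN Basics

A model is a scalar function $f(\theta,x)$ of adapted parameters $\theta\in\mathbb R^p$ and an input $x\in X$. The set $X\subset\mathbb R^n$ is compact and convex, with nonempty interior. The main example is the DNN

$$f=W_L\phi(a_{L-1})+b_L,\qquad a_i=W_i\phi(a_{i-1})+b_i,\qquad a_1=W_1x+b_1. \tag{1}$$

Here $\theta$ collects a chosen subset of the weights and biases, and the rest are frozen. The pretrained value of $\theta$ is $\bar\theta$. Norms are Euclidean.

### 4.2 Stable Adaptation Laws

Fix an open set $\Omega$ of possible true parameters, which we call *teachers*. The data are pairs $(x_k,y_k)$ with $y_k=f(\theta_k^*,x_k)$. The teacher $\theta_k^*\in\Omega$ changes finitely often, and these domain shifts are not announced.

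A *law* is any deterministic map from initial weights $\theta_0\in\Omega$ and the first $k$ samples to weights $\theta_k$ and a number $\zeta_k\ge0$, with $\zeta_0=0$. The designer may use $\zeta_k$ to measure transient states, such as a momentum or an integrator, or may set $\zeta\equiv0$. The prediction error is

$$e_{k+1}=f(\theta_k,x_{k+1})-y_{k+1}.$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(s)\ge s$ and $\omega(s)\to0$ as $s\to0$. A law is **stable** on $\Omega$ with modulus $\omega$ if

$$|\theta_l-\theta^*|\le\omega\big(|\theta_k-\theta^*|+\zeta_k\big) \tag{2}$$

whenever $k\le l$ and samples $k+1,\dots,l$ are labeled by $\theta^*\in\Omega$. This is uniform Lyapunov stability of the true weights. It follows from any Lyapunov function that is nonincreasing while the teacher is fixed and lies between two class-$\mathcal K$ functions of $|\theta-\theta^*|+\zeta$.

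The **ultimate error** of a law is the supremum of $\limsup_k(|e_{k+1}|+\zeta_k)$ over initial weights and data streams. The law is **convergent** if this number is zero. Continuous-time laws are included by holding each input for one time unit and sampling the weights at the switching times.

### 4.3 Two Classical Theorems

**Weyl's theorem** [17, 18]. Let $\mathcal R$ be the curvature of a smooth torsion-free connection in dimension at least three. Its projective Weyl tensor $\mathcal W(u,u')u''$ differs from $\mathcal R(u,u')u''$ by a linear combination of $u,u',u''$. It is skew in $u,u'$, satisfies the first Bianchi identity, and has all traces zero. If $\mathcal W\equiv0$, there are local coordinates in which all geodesics are straight lines, up to parameterization.

**Ax's theorem** [19, Theorem 3]. Let $y_1,\dots,y_M$ be real-analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb R(y_1,\dots,y_M,e^{y_1},\dots,e^{y_M})$ has transcendence degree at least $M+\operatorname{rank}(\partial y/\partial x)$ over $\mathbb R$.

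## 5 Stable Online Learning and Linear Parameterization

We first isolate the mechanism of Section 2, allowing for redundant parameters. A *reduction* of $f$ at $\theta^*$ on a set $X_0\subset X$ is a representation

$$f(\theta,x)=g(\pi(\theta),x),\qquad x\in X_0,\quad\theta\text{ near }\theta^*,$$

where $\pi$ is a smooth submersion into $\mathbb R^r$ and $g(v,x)$ is Lipschitz in $v$, uniformly in $x$.

Suppose that $g(\cdot,x^1),\dots,g(\cdot,x^{r-1})$ are smooth near $\pi(\theta^*)$ and have independent gradients. Their common level set through $\pi(\theta^*)$ is a regular curve $c(s)$ with $c(0)=\pi(\theta^*)$. We say that these inputs *pin* the curve.

The model has a **fold of order $m\in\{1,2\}$** at $\theta^*$ if the following holds for some pinned curve and some $\kappa\in(0,1]$. For every small $t>0$, there is an input $x(t)\in X_0$ such that $d_t(s)=g(c(s),x(t))-g(c(0),x(t))$ satisfies

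$$d_t(t)=0,\qquad |d_t(s)|\ge\kappa t^{m-1}|s-t|\quad\text{for }|s-t|\le\kappa t. \tag{3}$$

**Lemma 5.1.** *Suppose $f$ has a fold of order $m$ at $\theta^*$. Then there are $R_0,c_0>0$ with the following property. For every $0<R\le R_0$ and every modulus $\omega$, there is $\tau>0$ such that every law stable with modulus $\omega$ on a set $\Omega\supset B(\theta^*,R)$ has ultimate error at least $\tau$. If $\omega(s)=Ks$, one can take $\tau=c_0R^m/K^{m+1}$.*

*Proof.* Change coordinates in $\mathbb R^r$ so that $c(s)=(0,\dots,0,s)$ and $v_i=g(v,x^i)-g(0,x^i)$ for $i<r$. Since $\pi$ is a submersion, there are $\Lambda\ge1$ and a small $R_0\le1$ such that:

- $\pi$ is $\Lambda$-Lipschitz on $B(\theta^*,R_0)$;
- for $\theta$ in this ball and $|v|\le R_0$, some $\theta'$ satisfies $\pi(\theta')=v$ and $|\theta'-\theta|\le\Lambda|v-\pi(\theta)|$.

Put $I_t=\{x^1,\dots,x^{r-1},x(t)\}$ and $E_t(v)=\max_{x\in I_t}|g(v,x)-g(0,x)|$. Then $E_t(c(t))=0$ and $|v_i|\le E_t(v)$ for $i<r$. Because $g$ is Lipschitz, $|d_t(v_r)|$ is also at most a constant times $E_t(v)$. By (3), there is $C\ge1$ such that, for $0<t\le R_0$,

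$$|v-c(t)|\le\kappa t\quad\Longrightarrow\quad|v-c(t)|\le Ct^{1-m}E_t(v). \tag{4}$$

Choose positive numbers $t_0,\delta,\tau$, in that order, with

$$\omega(\Lambda t_0)\le\frac{R}{4\Lambda},\qquad \Lambda\,\omega(3\Lambda\delta)\le\kappa t_0,\qquad\tau=\frac{\delta\,t_0^{m-1}}{C}. \tag{5}$$

These choices give $t_0\le R/4$, $\Lambda\delta\le t_0/3$ and $\tau\le\delta$.

Start from $\theta_0$ with $\pi(\theta_0)=c(t_0)$ and $|\theta_0-\theta^*|\le\Lambda t_0$. Label every sample by $\theta^*$. Whatever the inputs are, stability gives

$$|\theta_k-\theta^*|\le R/(4\Lambda),\qquad|\pi(\theta_k)|\le R/4\qquad\text{for all }k. \tag{6}$$

We present the inputs in stages $t=t_0+\delta,\ t_0+2\delta,\dots$, up to the first value exceeding $R/2$. Stage $t$ ends as soon as $E_t(\pi(\theta_l))+\zeta_l<\tau$. Until then, we present an input of $I_t$ on which the current error is largest. We claim that stage $t$ begins at a time $k$ with

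$$|\pi(\theta_k)-c(t-\delta)|\le\delta,\qquad\zeta_k\le\delta. \tag{7}$$

This holds for the first stage. Given (7), choose $\theta'$ with $\pi(\theta')=c(t)$ and $|\theta'-\theta_k|\le2\Lambda\delta$. By (6), $\theta'\in B(\theta^*,R)$. The teachers $\theta'$ and $\theta^*$ agree on $I_t$, so (2) applies to $\theta'$ throughout the stage. It yields

$$|\pi(\theta_l)-c(t)|\le\Lambda\,\omega(3\Lambda\delta)\le\kappa t.$$

If the stage ends at time $l$, then (4) and (5) give $|\pi(\theta_l)-c(t)|\le\delta$, and $\zeta_l<\tau\le\delta$. This is (7) for the next stage.

If the last stage ended, we would have $|\pi(\theta_l)|>R/2-\delta>R/4$, contradicting (6). Hence some stage never ends, and from then on $|e_{l+1}|+\zeta_l\ge\tau$ at every step. For $\omega(s)=Ks$, take equality in (5). ∎

The construction uses one fixed teacher and finitely many inputs. If each $I_t$ is instead presented cyclically, the same proof shows that some stage never ends. A stable law with vanishing transients may therefore fit the latest sample exactly, but it cannot learn all $r$ recurring samples together.

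### 5.1 Case I: Analytic Models

Let $f$ be real-analytic near $\{\bar\theta\}\times X$. We assume:

- **(A1)** $\nabla_\theta f(\bar\theta,x)\ne0$ for all $x\in X$.
- **(A2)** The dimension $r$ of $\operatorname{span}\{\nabla_\theta f(\theta,x):x\in X\}$ is constant near $\bar\theta$.
- **(A3)** For some $x$, the vector $\nabla_\theta f(\bar\theta,x)$ and its first derivatives in $x$ span a space of dimension at least three.

Assumption (A1) holds whenever an output bias is adapted, and (A2) holds at generic parameters. Assumption (A3) says that the direction of the gradient varies with at least two input coordinates. It implies $r\ge3$.

Choose $r$ inputs with independent gradients, and let $\pi(\theta)$ list the outputs at those inputs. By (A2), every $f(\cdot,x)$ is locally constant on the fibers of $\pi$. This gives an analytic reduction $g$ on $X$. Write

$$\bar v=\pi(\bar\theta),\qquad\xi=\nabla_vg,\qquad H=\nabla_v^2g.$$

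The vectors $\xi(\bar v,x)$ span $\mathbb R^r$, and $g$ satisfies (A1) and (A3).

We need inputs in general position. At $v=\bar v$, let $T(x)$ be the span of $\xi(x)$ and its first derivatives in $x$. Choose interior inputs $x^1,\dots,x^{r-1}$ with independent gradients such that

$$T(x^i)+\operatorname{span}\{\xi(x^j):j\in J\}=\mathbb R^r\quad\text{whenever }i\in J,\ |J|=r-2. \tag{8}$$

Each condition in (8) can be met separately: take $\dim T(x^i)\ge3$ and complete the span with $r-3$ gradients. By analyticity, each holds on a dense open set of tuples, so they can all be met together.

Let $u_0\neq0$ be orthogonal to all $r-1$ gradients, and let $P_0\ni u_0$ be the 2-plane orthogonal to the first $r-2$. Call an interior input $x$ a *regular zero* of $u$ if $\xi^Tu=0$ and $\nabla_x(\xi^Tu)\ne0$ there. By (8), each $x^i$ is a regular zero of $u_0$. Also by (8), the map $x\mapsto\xi(x)|_{P_0}$ is a submersion at $x^1,\dots,x^{r-2}$. For $v$ near $\bar v$, the implicit function theorem now gives:

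- **(P1)** Every $u$ near $u_0$ has $r-1$ regular zeros with independent gradients, depending analytically on $(v,u)$.
- **(P2)** For every 2-plane $P$ near $P_0$, there are inputs near $x^1,\dots,x^{r-2}$ whose gradients span $P^\perp$.

**Lemma 5.2.** *Assume (A1)–(A3). If $f$ has no fold of order 2 at $\bar\theta$, then there is a symmetric bilinear map $\Gamma:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$ such that, at $v=\bar v$,*

$$H(v,x)[u,u']=\xi(v,x)^T\Gamma(u,u')\quad\text{for all }x\in X\text{ and }u,u'\perp\xi(v,x). \tag{9}$$

*If there is no such fold anywhere near $\bar\theta$, then (9) holds for all $v$ near $\bar v$, with $\Gamma$ analytic in $v$.*

*Proof.* We prove the second statement. The first is the same argument with $v$ fixed.

Choose coordinates in which $u_0=(1,q_0)$, and write $u=(1,q)$ with $q\in\mathbb R^{r-1}$ near $q_0$. Split $\xi=(\xi_0,\xi')$ accordingly. The inputs in (P1) pin a curve $c$ through $v$. Parameterize it by the increment of the first coordinate, so that $c'(0)=u$ and $c''(0)=(0,F(v,q))$, with $F$ analytic. We claim that

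$$H(v,x)[u,u]+\xi'(v,x)^TF(v,q)=0\quad\text{at every regular zero }x\text{ of }u. \tag{10}$$

Suppose this fails at $x^0$. The function

$$\Psi(s,x)=\frac{g(c(s),x)-g(v,x)}{s}$$

is analytic. At $(0,x^0)$ it vanishes, while $\nabla_x\Psi\ne0$ and $\partial_s\Psi\ne0$. Solve $\Psi(t,x(t))=0$ with $x(t)\to x^0$. Then $d_t(s)=s\Psi(s,x(t))$ satisfies (3) with $m=2$. This is a fold, which proves (10).

Next we show that $F$ is a cubic polynomial in $q$. Let $D$ denote differentiation in $q$. Take $\eta$ such that $P=\operatorname{span}\{(1,q),(0,\eta)\}$ is near $P_0$. Each input in (P2) is a regular zero of $(1,q+s\eta)$ for small $s$. The first term of (10) is quadratic in $s$, so

$$\xi'^TD^3F[\eta,\eta,\eta]=0.$$

The vectors $\xi'$ of these inputs span $\eta^\perp$. Therefore

$$D^3F[\eta,\eta,\eta]\wedge\eta=0. \tag{11}$$

This identity is polynomial in $\eta$ and holds on an open set, so it holds for all $\eta$.

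Differentiating (11) in $q$ gives $D^4F[\eta,\eta,\eta,\nu]\wedge\eta=0$ for every $\nu$. In particular, $D^4F[\eta,\eta,\eta,\eta]\wedge\eta=0$. Differentiate this last identity in $\eta$ along $\nu$ and use the preceding one. We obtain $D^4F[\eta,\eta,\eta,\eta]\wedge\nu=0$ for every $\nu$. Since $r-1\ge2$, it follows that $D^4F=0$.

By (11), the cubic part of $F$ is parallel to $q$, and hence is a polynomial multiple of $q$. Thus

$$F=Q(q)+\lambda(q)\,q,$$

where $\deg Q\le2$ and $\lambda$ is a quadratic form. Their coefficients are analytic in $v$.

Define $\Gamma$ by $\Gamma(u,u)=(\lambda(q),-Q(q))$ for $u=(1,q)$, extended homogeneously and polarized. Since $\xi'^Tq=-\xi_0$ when $u\perp\xi$, equation (10) reads $H[u,u]=\xi^T\Gamma(u,u)$. We have proved this on a nonempty open subset of

$$\{(v,x,u):v\text{ near }\bar v,\ x\in\operatorname{int}X,\ u\perp\xi(v,x)\}.$$

By (A1), this set is an analytic vector bundle over a connected base, so the identity holds on all of it. Continuity and polarization give (9). ∎

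We call $f$ **linearly parameterizable** at $\bar\theta$ if there are a neighborhood $N$ of $\bar\theta$ and a smooth submersion $w:N\to\mathbb R^r$ such that every nonempty level set has the form

$$\{\theta\in N:f(\theta,x)=y\}=\{\theta\in N:a(x,y)^Tw(\theta)=b(x,y)\}. \tag{12}$$

Each sample is then one linear equation in $w$. This class includes generalized linear models and rational models whose denominators can be cleared. It does not allow extra parameters, since $w$ must be a submersion.

**Theorem 5.3.** *Suppose $f$ is analytic and satisfies (A1)–(A3). A stable and convergent law exists on some neighborhood of $\bar\theta$ if and only if $f$ is linearly parameterizable at $\bar\theta$. In that case, the law can be taken memoryless, with a linear modulus.*

*Proof.* Suppose first that (12) holds. We use the classical projection algorithm [7]. Complete $w$ to bi-Lipschitz coordinates $(w,w')$ on a compact product of balls $B\times B'\subset N$, and let $\Omega$ be its interior. Keep $w'$ fixed, and let $w_{k+1}$ be the projection of $w_k$ onto

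$$\{w\in B:a(x_{k+1},y_{k+1})^Tw=b(x_{k+1},y_{k+1})\}.$$

This convex set contains the teacher's coordinate $w^*$, so

$$|w_{k+1}-w^*|^2\le|w_k-w^*|^2-|w_{k+1}-w_k|^2. \tag{13}$$

This gives stability with a linear modulus. It also gives $|w_{k+1}-w_k|\to0$ after the last shift. The new weights fit the new sample, so $|e_{k+1}|$ is at most a constant times $|w_{k+1}-w_k|$. The law is convergent.

Conversely, suppose a stable and convergent law exists. By Lemma 5.1, there is no fold near $\bar\theta$. Let $\nabla$ be the torsion-free connection whose Christoffel symbols are the $\Gamma$ of Lemma 5.2. If vector fields $Y,Z$ are tangent to the level sets of $g(\cdot,x)$, then (9) gives

$$\xi^T\nabla_YZ=-H[Y,Z]+\xi^T\Gamma(Y,Z)=0.$$

Every level set is therefore totally geodesic, and $\mathcal R(u,u')u'\perp\xi$ whenever $u,u'\perp\xi$. By (P2),

$$\mathcal W(u,u')u'\wedge u\wedge u'=0$$

for an open set of pairs $(u,u')$, and hence for all pairs.

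We show that $\mathcal W=0$. Fix $u'\ne0$. The map $u\mapsto\mathcal W(u,u')u'$ annihilates $u'$. It induces a trace-free map on $\mathbb R^r/\mathbb Ru'$ for which every nonzero vector is an eigenvector, so the induced map is zero. Consequently $\mathcal W(u,u')u'=\beta(u,u')u'$, where $\beta$ is bilinear by polynomial division. Polarization gives

$$\mathcal W(u,u')u''+\mathcal W(u,u'')u'=\beta(u,u')u''+\beta(u,u'')u'.$$

Taking the trace in $u''$ yields $(r+1)\beta=0$. Thus $\mathcal W$ is alternating in all three arguments, and the Bianchi identity gives $\mathcal W=0$.

By Weyl's theorem, there are coordinates $w$, centered at $\bar v$, in which geodesics are straight. In a ball $|w|<\rho$, each component of a level set is closed and is locally a hyperplane. It is therefore a full hyperplane section of the ball.

It remains to exclude multiple components near the center. By (A1) and compactness of $X$, choose $\rho$ so that each $\nabla_wg(\cdot,x)$ stays within angle $\pi/4$ of $\nabla_wg(0,x)$. Suppose $g(w_1,x)=g(w_2,x)$ with $|w_1|,|w_2|<\rho/5$. The line through $w_2$ parallel to $\nabla_wg(0,x)$ meets the section through $w_1$ inside the ball. Since $g(\cdot,x)$ is strictly monotone on that line, the meeting point is $w_2$. Hence (12) holds on $|w|<\rho/5$, after composing $w$ with $\pi$. ∎

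### 5.2 Case II: ReLU Networks

ReLU networks are not analytic, and their switching surfaces produce folds of order 1. We say that the network (1) has an **adapted crossing** if there are an interior input $x^\circ$ and two neurons of one hidden layer, with preactivations $z_1,z_2$, such that at $(\bar\theta,x^\circ)$:

- $z_1=z_2=0$, and every other preactivation is nonzero;
- $\nabla_xz_1$ and $\nabla_xz_2$ are independent;
- the derivatives $J_1,J_2$ of $f$ with respect to the outputs of these two neurons are nonzero;
- $\nabla_\theta z_1\ne0$.

The last condition holds, for example, if the bias of the first neuron is adapted.

We need a standard fact about connected matroids, which goes back to Whitney [20]. We include a proof.

**Lemma 5.4.** *Let a set $\Xi$ span a finite-dimensional space $V$. Suppose $\Xi\not\subset V_1\cup V_2$ for every decomposition $V=V_1\oplus V_2$ into nonzero subspaces. Then, for any nonzero $a,b\in\Xi$, some hyperplane spanned by elements of $\Xi$ contains neither $a$ nor $b$.*

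*Proof.* Choose a basis from $\Xi$. Join two nonzero elements of $\Xi$ when their supports in this basis intersect. The graph is connected, since otherwise its components would decompose $V$. Over all bases, take a shortest path $a=v_0,\dots,v_k=b$.

Suppose $k\ge2$. Choose a basis vector $\beta$ in the supports of $v_0$ and $v_1$, and a basis vector $\beta'$ in the supports of $v_1$ and $v_2$. By minimality, the support of $v_0$ is disjoint from those of $v_2,\dots,v_k$. Replacing $\beta$ by $v_1$ leaves the latter supports unchanged and puts $\beta'$ in the support of $v_0$. This shortens the path, a contradiction.

Thus the supports of $a$ and $b$ share a basis vector. The other basis vectors span the required hyperplane. ∎

**Lemma 5.5.** *Suppose the adapted parameters include $W_L$ and $b_L$. Then almost every pretrained ReLU network with an adapted crossing has a fold of order 1 at $\bar\theta$.*

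*Proof.* For $\theta$ near $\bar\theta$ and $x$ in a small ball $X_0$ about $x^\circ$,

$$f=A+J_1z_1^++J_2z_2^+.$$

Here $A,z_1,z_2$ are affine in $x$, the $J_i$ do not depend on $x$, and all are polynomial in $\theta$. Put $Z_i=J_iz_i$. The signs of the $J_i$ are locally constant, so $f$ is determined by the coefficients of $(A,Z_1,Z_2)$.

There are finitely many activation patterns. Hence, for almost every network, the map from $\theta$ to these coefficients has constant rank $r$ near $\bar\theta$. It factors as a submersion $\pi$ followed by an immersion, which gives a reduction $g$.

The four pieces of $g$ are $g^\sigma=A+\sigma_1Z_1+\sigma_2Z_2$, for $\sigma\in\{0,1\}^2$. At $\bar v=\pi(\bar\theta)$, piece $\sigma$ applies on an open sector $Q_\sigma\subset X_0$. Its gradient $\xi^\sigma(x)=\nabla_vg^\sigma(\bar v,x)$ is affine in $x$. The spaces $E_\sigma=\operatorname{span}\xi^\sigma(Q_\sigma)$ together span $\mathbb R^r$, and

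$$\sum_\sigma(-1)^{\sigma_1+\sigma_2}\xi^\sigma(x)=0\quad\text{for all }x. \tag{14}$$

Shifting $b_L$ and rescaling the last layer give vectors $u_b,u_f$ with

$$\xi^\sigma(x)^Tu_b=1,\qquad\xi^\sigma(x)^Tu_f=g^\sigma(\bar v,x).$$

*Step 1: the sectors are coupled.* For a nonempty proper set $S$ of sectors, put $E_S=\sum_{\sigma\in S}E_\sigma$. We claim that $E_S\cap E_{S^c}\ne\{0\}$. Otherwise, the part of (14) indexed by $S$ would vanish by itself. Pairing it with $u_b$ shows that $S$ consists of two adjacent sectors. Pairing it with $u_f$ then gives $Z_i(\bar v,\cdot)\equiv0$ for some $i$, which is false.

*Step 2: a pinned curve with opposite slopes.* The surface $z_2=0$ cuts $\{z_1=0\}\cap X_0$ into two relatively open halves. Since $J_2\ne0$, the output is nonconstant on at least one half, which we call $\Sigma$. Let $\xi^+$ and $\xi^-$ be the gradients of the pieces adjacent to $\Sigma$ with $z_1>0$ and $z_1<0$, respectively.

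For small $X_0$, we have $\xi^+-\xi^-=\nabla_vZ_1\ne0$ on $\Sigma$. Pairing with $u_f$ shows that $\xi^+$ takes infinitely many values on $\Sigma$. Pairing with $u_b$ shows that distinct gradients are never proportional. We may therefore choose $x^0\in\Sigma$ so that the line $\ell=\mathbb R\xi^+(x^0)$ equals none of the finitely many spaces $E_S\cap E_{S^c}$. Also choose $x'\in\Sigma$ with $\xi^+(x')\ne\xi^+(x^0)$.

Let $\Xi$ be the image of $\bigcup_\sigma\xi^\sigma(\overline{Q_\sigma})$ in $\mathbb R^r/\ell$. It satisfies the hypothesis of Lemma 5.4. Otherwise, two proper subspaces of $\mathbb R^r$ with intersection $\ell$ would together contain all the gradients. Each convex set $\xi^\sigma(\overline{Q_\sigma})$ would lie in one of them. Step 1 would then give $E_S\cap E_{S^c}=\ell$ for some $S$, contrary to the choice of $x^0$.

Lemma 5.4 now gives a hyperplane $u^\perp$, spanned by $\xi^+(x^0)$ and $r-2$ other gradients, that contains neither $\xi^+(x')$ nor $\xi^-(x^0)$. On the line through $x^0$ and $x'$, the function $\xi^+(x)^Tu$ changes sign at $x^0$, while $\xi^-(x)^Tu$ does not. So some $\hat x\in\Sigma$ satisfies

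$$\alpha_+\alpha_-<0,\qquad\text{where }\alpha_\pm=\xi^\pm(\hat x)^Tu. \tag{15}$$

Move the $r-1$ spanning inputs slightly into their open sectors, and adjust $u$ to remain orthogonal to their gradients. Independence and (15) persist. These inputs pin a curve $c$ with $c'(0)=u$.

*Step 3: the fold.* The function $z(s,x)=\operatorname{sign}(J_1)Z_1(c(s),x)$ has the sign of the first preactivation. By (15), $\partial_sz(0,\hat x)\ne0$, and we orient $c$ to make it positive. Since $\nabla_xz\ne0$, there is a continuous family $x_\rho$, equal to $\hat x$ at $\rho=0$, with $z(\rho,x_\rho)=0$.

For small $s$ and $\rho$, the derivative of $s\mapsto g(c(s),x_\rho)$ is within a factor of two of $\alpha_-$ when $s<\rho$, and of $\alpha_+$ when $s>\rho$. Fix a small $t>0$. The difference $g(c(t),x_\rho)-g(c(0),x_\rho)$ has opposite signs at $\rho=0$ and $\rho=t$, so it vanishes at some $\rho\in(0,t)$. At that value,

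$$|\alpha_-|\rho/2\le2|\alpha_+|(t-\rho).$$

Hence $t-\rho\ge\kappa't$ for a constant $\kappa'>0$. With $x(t)=x_\rho$, we get $d_t(t)=0$ and $|d_t(s)|\ge|\alpha_+||s-t|/2$ for $|s-t|\le\kappa't$. This is (3) with $m=1$. ∎

## 6 Error Floors for Deep Networks

We now apply these results to the DNN (1). It remains to find a fold in tanh networks.

**Lemma 6.1.** *Let $\phi=\tanh$ and $n\ge2$, and let every hidden layer have width at least two. Suppose the adapted parameters include $W_L$, $b_L$, and at least one hidden weight or bias $\eta$. Then almost every pretrained network has a fold of order 2 at $\bar\theta$.*

*Proof.* Let $h=\tanh(a_{L-1})$ and $\mu=\partial a_{L-1}/\partial\eta$. Outside a countable union of proper analytic subsets of the weight space, all of the following hold:

- the rows of each hidden weight matrix are independent over $\mathbb Q$;
- the entries of $W_L$ are nonzero;
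- the dimension in (A2) is maximal, and hence locally constant;
- $x\mapsto h(x)$ has rank at least two somewhere;
- $\mu_i\not\equiv0$ for some $i$.

The fourth property is attained by weights that pass two coordinates through each layer, and the fifth by positive weights. Since $\nabla_\theta f$ has $(1,h)$ among its components, (A1)–(A3) hold.

We first show that the input coordinates and all hidden outputs are algebraically independent functions. After a linear change of inputs, the network depends only on $d=\operatorname{rank}W_1$ coordinates. The other coordinates are free variables and may be set aside.

Suppose the claim holds for the layers before layer $j$. The preactivations of layers $1,\dots,j$ are affine in disjoint sets of independent variables, one set for each layer. By the condition on the rows, these $M$ preactivations are independent over $\mathbb Q$ modulo constants. Apply Ax's theorem to twice the preactivations. The resulting field has transcendence degree at least $M+d$, and it is generated by the $d$ coordinates and the $M$ exponentials. These generators are therefore algebraically independent. Since $\tanh z$ is a Möbius function of $e^{2z}$, the induction is complete.

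Let $\mathcal A$ be the ring of polynomials in $x$ and the outputs of hidden layers $1,\dots,L-2$. All parameter derivatives of $a_{L-1}$ lie in $\mathcal A$. Write $f_b=1$ and $f_k=h_k$ for the derivatives of $f$ in $b_L$ and $W_{L,k}$. Also,

$$f_\eta=\sum_jW_{L,j}\,\mu_j(1-h_j^2),$$

and every other hidden derivative has the same form. Let $U$ be the span of the first derivatives of $f$. Each element of $U$ is a polynomial in $h$ over $\mathcal A$, of degree at most two and with no mixed monomials.

Suppose there is no fold of order 2. Pull (9) back through $\pi$ by the chain rule. This gives a symmetric bilinear form $G$, with values in $U$, that agrees with $\nabla_\theta^2f$ on $(\nabla_\theta f)^\perp$ at each $x$. The vectors $\partial_\alpha-f_\alpha\partial_b$ lie in this hyperplane, and every second derivative involving $b_L$ vanishes. Therefore

$$f_{\alpha\beta}=G_{\alpha\beta}-f_\alpha G_{\beta b}-f_\beta G_{\alpha b}+f_\alpha f_\beta G_{bb}. \tag{16}$$

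By algebraic independence, (16) is an identity of polynomials in $h$.

Fix $i$ with $\mu_i\not\equiv0$, and take $k\ne i$. For $\alpha=\beta=k$, equation (16) reads

$$0=G_{kk}-2h_kG_{kb}+h_k^2G_{bb}.$$

The coefficients of $h_kh_i$ and $h_k^2h_i$ show that $G_{kb}$ and $G_{bb}$ are even in $h_i$.

Next take $(\alpha,\beta)=(k,\eta)$. Both $f_\eta$ and $f_{k\eta}=\mu_k(1-h_k^2)$ are even in $h_i$. The coefficient of $h_kh_i$ then shows that $G_{\eta b}$ is even in $h_i$.

Finally take $\alpha=\beta=\eta$. The right side of (16) now has no $h_i^3$ term. On the left side, that term has coefficient $2W_{L,i}\mu_i^2\not\equiv0$. This is a contradiction. ∎

For $K\ge1$, let $\mathcal E_K(R)$ be the infimum of the ultimate error over all laws that are stable on $B(\bar\theta,R)$ with modulus $\omega(s)=Ks$. Thus $R$ bounds the domain shift, and $K$ bounds the overshoot of the weights.

**Theorem 6.2.** *Consider the DNN (1), of any depth, with its last layer adapted. For almost every pretrained network, there are $c,C,R_0>0$ such that the following hold for all $K\ge1$ and $0<R\le R_0$.*

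*(a) If no other parameter is adapted, then $\mathcal E_K(R)=0$.*

*(b) If $\phi=\tanh$, the input and hidden layers have width at least two, and at least one hidden parameter is adapted, then*

$$cR^2/K^3\le\mathcal E_K(R)\le CR^2.$$

*(c) If $\phi$ is the ReLU and the network has an adapted crossing, then*

$$cR/K^2\le\mathcal E_K(R)\le CR.$$

*In cases (b) and (c), no law is both stable and convergent on any neighborhood of $\bar\theta$, whatever its modulus.*

*Proof.* In case (a), the model is linear in $\theta$, and the projection law satisfies (13) with $w=\theta$. The lower bounds and the final statement follow from Lemmas 5.1, 5.5 and 6.1.

For the upper bound in (b), let $f_{\rm lin}$ be the first-order expansion of $f$ in $\theta$ at $\bar\theta$. On the closed ball of radius $R$, we have $|f-f_{\rm lin}|\le MR^2$ for a constant $M$. Use the dead-zone law that projects $\theta_k$ onto

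$$\{\theta:|\theta-\bar\theta|\le R,\ \ |f_{\rm lin}(\theta,x_{k+1})-y_{k+1}|\le MR^2\}.$$

This convex set contains the teacher, so (13) holds with $w=\theta$. The law is stable with $K=1$, and its steps tend to zero after the last shift. Its ultimate error is therefore at most $2MR^2$.

For the upper bound in (c), keep the weights fixed. This law is stable with $K=1$. Its error is $O(R)$ because $f$ is locally Lipschitz in $\theta$, uniformly on $X$. ∎

## 7 Conclusion

In this work, we asked which models can be adapted online with both uniform stability and vanishing prediction error. Among analytic models satisfying (A1)–(A3), the answer is exactly those that become linear regressions after a change of parameters. For the networks of Theorem 6.2, the last layer is a maximal set of parameters admitting both guarantees. With tanh activations, an error of the size of the quadratic Taylor remainder is unavoidable for every law with bounded overshoot. With ReLU activations, no such law improves on frozen weights by more than a constant factor in the worst case.

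The results concern deterministic laws, scalar outputs, and worst-case input sequences, and the constants depend on the network. They do not exclude guarantees under excitation assumptions, or predictors outside the model class. Nor do they exclude laws that keep a permanent anchor or data stack and are stable for one teacher from the initial time, since such laws need not satisfy (2) after a later shift. Models with vector outputs or a one-dimensional input remain to be classified.
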